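# Loop gain and a cross ratio set the worst-case Target response in a Neural Mass Model with subcritical Control and Target subsystems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a neural mass model with one Control area and one Target area, Vallet et al. [1] obtained a sign rule: stimulating the Control lowers the Target exactly when the Control projects onto the Target's inhibitory pool. We determine how far this rule extends to subsystems of several areas. We assume that each subsystem is internally excitatory and subcritical (positive area sensitivities, internal gain below one), and that every Control area projects to every Target area.

For the two connectivities with negative feedback, we find the exact minimum of a Target's closed loop sensitivity divided by its open loop sensitivity. It depends only on the magnitude $\gamma$ of the loop gain and on the cross ratio $\Theta$ of the Control-to-Target weights, and it is the same for all subsystem sizes from two upward. The sign rule is guaranteed exactly when $\gamma(\Theta-1)<1$. Above this threshold, all Target areas but one can respond with the opposite sign. The minimum is finite exactly when $\gamma<(\sqrt\Theta+1)/(\sqrt\Theta-1)$.

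With suitable tract weights, every finite minimum is attained at a stable 3 Hz resting state of the nonlinear model with its reference parameters. When each area receives the total coupling used in [1] and the subsystems have no internal connections, the critical cross ratio at rest lies between 2.75 and 2.82, even for symmetric anatomies.

## 1 Introduction

### 1.1 Motivation

Inhibitory control is seen in imaging as a fall of activity in some regions when other regions are activated. Vallet et al. [1] asked which long-range connectivity can produce it. They labelled a connectivity by the pools, excitatory (E) or inhibitory (I), on which the Control and the Target respectively receive their input. For two areas with positive area sensitivities and feedback gain $g<1$, they showed that closing the loop multiplies the Target response by $1/(1-g)$. Hence E-I and I-I suppress the Target, while E-E and I-E activate it. We call this the *sign rule*.

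They proposed as a next step to treat a Control subsystem and a Target subsystem, such as the nine Control and five Target regions of [4]. This raises two questions. When does the sign rule still hold for each Target area? When it fails, how large can the reversed response be? We answer both with a lower bound and with networks that attain it.

### 1.2 The model

#### 1.2.1 Modeling background

The model is the two-pool dynamic mean field model of Deco et al. [3], with the kinetics of Naskar et al. [2] and the connectivity of [1]. Three lines of earlier work bear on our questions.

The first uses only the signs of connections. Monotone systems theory [5] covers positive feedback, here E-E and I-I. Yu and Sontag [6] show that a stable non-monotonic response requires an incoherent feedforward loop or a combination of positive and negative feedback loops. Indirect pathways are also known to outweigh direct ones in cortical models [7]. Our examples contain an incoherent feedforward loop, so their mechanism is familiar. A signed graph does not tell at which weights the reversal begins, or how large it can be.

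The second gives sufficient conditions for a linear system to have a positive solution, by dominance of the direct term [8] or by pointwise bounds on iterated kernels [9]. In our setting this type of argument gives the condition $\gamma\Theta<1$ (Section 2.3). Christensen [10] is the closest in spirit: his sufficient conditions for comparative statics trade the size of interactions against their heterogeneity.

The third is the theory of cross ratios of Birkhoff [11] and Hopf [12] (see also [13]). For a positive matrix with cross ratio $\Theta$ and spectral radius $\gamma$, Hopf's inequality bounds the moduli of the other eigenvalues by $\gamma(\sqrt\Theta-1)/(\sqrt\Theta+1)$. It already implies the invertibility statement in our Theorem 1. To our knowledge, the exact entrywise bound and its realization in the neural model are new.

#### 1.2.2 Formal expression of the model

Without noise, the gating variables of area $i$ obey

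$$
\begin{aligned}
\dot{sn}_i&=-\beta^E sn_i+\alpha^ET_{glu}(1-sn_i)\,hn(xn_i),\\
\dot{sg}_i&=-\beta^I sg_i+\alpha^IT_{gaba}(1-sg_i)\,hg(xg_i),\\
xn_i&=B_{E_i}+W_+J_{nmda}\,sn_i-J_{gaba_i}\,sg_i+\sum_{j\ne i}k_{E_{ij}}\kappa_{ij}\,sn_j,\\
xg_i&=B_{I_i}+J_{nmda}\,sn_i-J_-\,sg_i+\sum_{j\ne i}(1-k_{E_{ij}})\kappa_{ij}\,sn_j .
\end{aligned}\tag{1}
$$

The firing rates are $hn(x)=\psi(d_E(a_Ex-b_E))/d_E$ and $hg(x)=\psi(d_I(a_Ix-b_I))/d_I$. The function $\psi(t)=t/(1-e^{-t})$ is positive and has a positive derivative. The tract weights satisfy $\kappa_{ij}\ge0$, and $J_{gaba_i}>0$.

A network is *calibrated* if it has the reference parameters of Appendix 2 and the $J_{gaba_i}$ are chosen to give a fixed point at which every excitatory pool fires at 3 Hz. This fixed point is its *resting state*. We call a fixed point *stable* if all eigenvalues of the Jacobian of (1) have negative real part.

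#### 1.2.3 Generalizing to subsystems

There are $n$ Control areas and $m$ Target areas. Connections inside a subsystem, with weight matrices $\kappa_{CC}$ and $\kappa_{TT}$, end on excitatory pools.

The Control-to-Target connections $\kappa_{TC}$ end either all on excitatory pools ($s_T=1$) or all on inhibitory pools ($s_T=-1$). The sign $s_C$ describes the return connections $\kappa_{CT}$ in the same way. Thus $s=s_Cs_T$ equals $1$ for E-E and I-I, and $-1$ for E-I and I-E.

Throughout, **all entries of $\kappa_{TC}$ are positive**. The matrix $\kappa_{CT}$ is nonzero and otherwise arbitrary.

### 1.3 Formalizing the sensitivity of interest

At a fixed point, we apply a nonzero infinitesimal stimulus $\delta B\ge0$ to the excitatory pools of the Control areas. Let $\delta sn_i$ be the response of Target area $i$. Let $\delta sn_i^O$ be its open loop response, for which the return input to the Control areas is held constant. The *feedback factor* is

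$$F_i=\delta sn_i/\delta sn_i^O .$$

We measure the unevenness of the Control-to-Target projection by its *cross ratio*,

$$\max\frac{\kappa_{ij}\,\kappa_{kl}}{\kappa_{il}\,\kappa_{kj}}\qquad(i,k\text{ Target areas};\ j,l\text{ Control areas}).$$

It does not depend on the fixed point, and it is unchanged when a row or a column of $\kappa_{TC}$ is rescaled. Below, $\Theta>1$ is any upper bound on it.

## 2 Building the bound across nested levels

We derive here the closed loop equation and treat the simplest case, in which no response is reversed. The remaining proofs are in Appendix 1.

We use two standard facts about the spectral radius $\rho$ [15]. A nonnegative matrix has nonnegative left and right eigenvectors for the eigenvalue $\rho$. If $|A|\le B$ entrywise, then $\rho(A)\le\rho(B)$.

### 2.1 At the area level

At a fixed point, set

$$
\begin{aligned}
\nu_i&=\alpha^ET_{glu}(1-sn_i)\,hn'(xn_i), &
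\epsilon_i&=\frac{\beta^E+\alpha^ET_{glu}\,hn(xn_i)}{\nu_i}-W_+J_{nmda},\\
\tilde\nu_i&=\alpha^IT_{gaba}(1-sg_i)\,hg'(xg_i), &
\omega_i&=\beta^I+\alpha^IT_{gaba}\,hg(xg_i)+J_-\tilde\nu_i ,
\end{aligned}
$$

and $\varphi_i=\tilde\nu_i/\omega_i>0$. Let $\delta x_{E_i}$ and $\delta x_{I_i}$ be the changes in the currents that reach the two pools from outside the area. The linearization of (1) is

$$
\begin{aligned}
\dot{\delta sn}_i&=\nu_i\,(-\epsilon_i\,\delta sn_i-J_{gaba_i}\,\delta sg_i+\delta x_{E_i}),\\
\dot{\delta sg}_i&=\omega_i\,\big(-\delta sg_i+\varphi_i(J_{nmda}\,\delta sn_i+\delta x_{I_i})\big).
\end{aligned}\tag{2}
$$

At steady state this gives

$$\ell_i\,\delta sn_i=\delta x_{E_i}-c_i\,\delta x_{I_i},\qquad c_i=J_{gaba_i}\varphi_i>0,\qquad \ell_i=\epsilon_i+J_{nmda}\,c_i .\tag{3}$$

The area sensitivities of [1] are $\mathcal A_{sn,x_E}=1/\ell_i$ and $\mathcal A_{sn,x_I}=-c_i/\ell_i$.

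### 2.2 At the subsystem level

A subsystem $S\in\{C,T\}$ is *subcritical* if all its $\ell_i$ are positive and $\rho(\mathrm{diag}(1/\ell_i)\,\kappa_{SS})<1$. These are the conditions behind the sign rule of [1], applied inside $S$. We assume that both subsystems are subcritical. By the Neumann series,

$$R_S=(\mathrm{diag}(\ell_i)-\kappa_{SS})^{-1}$$

is then nonnegative with positive diagonal.

Put $P=R_T\kappa_{TC}$ if $s_T=1$, and $P=R_T\,\mathrm{diag}(c_i)\,\kappa_{TC}$ if $s_T=-1$. Define $Q$ likewise from $R_C$, $\kappa_{CT}$ and $s_C$. Then $P$ is entrywise positive and $Q\ge0$.

**Lemma 1.** *If $y=Pu$ and $y'=Pu'$ with $u,u'\ge0$, then $y_iy'_k\le\Theta\,y_ky'_i$ for all $i,k$.*

*Proof.* Write $P=A\kappa_{TC}$ with $A\ge0$. Then
$$y_iy_k'=\sum_{i',k',j,l}A_{ii'}A_{kk'}\,\kappa_{i'j}\kappa_{k'l}\,u_ju'_l .$$
Apply $\kappa_{i'j}\kappa_{k'l}\le\Theta\,\kappa_{i'l}\kappa_{k'j}$ to each term. ∎

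### 2.3 At the Control-Target level

Equation (3) gives

$$\delta sn_C=R_C\,\delta B+s_CQ\,\delta sn_T,\qquad \delta sn_T=s_TP\,\delta sn_C .\tag{4}$$

With $v=s_T\,\delta sn_T$ and $K=PQ$, this becomes

$$(\mathbb I-sK)\,v=v^O,\qquad v^O=PR_C\,\delta B>0 .\tag{5}$$

Hence $F_i=v_i/v_i^O$, and Target area $i$ follows the sign rule exactly when $F_i>0$. The Jacobian of (1) is invertible exactly when $\mathbb I-sK$ is.

The *loop gain* is $\gamma=\rho(K)$. It is positive because $K$ has positive trace. For two areas, $g=s\gamma$ is the feedback gain of [1].

Rescale the Target coordinates so that $v^O=\mathbf 1$ and $v=F$. This preserves $\gamma$ and Lemma 1. Let $\pi\ge0$ satisfy $\pi^{\mathsf T}K=\gamma\pi^{\mathsf T}$ and $\sum\pi_i=1$, and write $\langle y\rangle=\sum\pi_iy_i$. For $g<1$, averaging (5) gives

$$\langle F\rangle=\frac1{1-g}.\tag{6}$$

So the two-area formula survives as a weighted average, and at least one Target area follows the sign rule.

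Suppose that $F\ge0$, and put $y=KF$, so that $F=\mathbf 1+sy$. Lemma 1 applies to $y$ and $\mathbf 1$. Each $y_i$ is therefore within a factor $\Theta$ of $\langle y\rangle=\gamma/(1-g)$. We have shown

$$F\ge0\quad\Longrightarrow\quad F_i=1+\vartheta_i\,\frac{g}{1-g}\quad\text{with}\quad\frac1\Theta\le\vartheta_i\le\Theta .\tag{7}$$

For E-E and I-I with $\gamma<1$, we have $F=\sum_kK^k\mathbf 1\ge\mathbf 1$, so the sign rule holds for every $\Theta$.

For E-I and I-E the series alternates. Lemma 1 gives $K\mathbf 1\le\Theta\gamma\mathbf 1$, so $F=\sum_kK^{2k}(\mathbf 1-K\mathbf 1)$ is positive if $\gamma\Theta<1$. This standard argument is not sharp. It says nothing about $\gamma\ge1$, even for a uniform projection.

### 2.4 Effect of connectivity upon the worst-case Target sensitivity

Define three thresholds

$$\gamma_1=\frac1{\Theta-1}\ <\ \gamma_2=\frac{\Theta+1}{\Theta-1}\ <\ \gamma_3=\frac{\sqrt\Theta+1}{\sqrt\Theta-1},$$

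and the function

$$
\boxed{\;L(\gamma,\Theta)=
\begin{cases}
1-\dfrac{\Theta\gamma}{1+\gamma}, & 0<\gamma\le\gamma_2,\\[3mm]
-\dfrac{(\Theta-1)(1+\gamma)}{(\gamma+1)^2-\Theta(\gamma-1)^2}, & \gamma_2<\gamma<\gamma_3 .
\end{cases}\;}
$$

It is continuous, vanishes at $\gamma_1$, equals $-(\Theta-1)/2$ at $\gamma_2$, and tends to $-\infty$ at $\gamma_3$.

**Theorem 1 (lower bound).** *Consider E-I or I-E connectivity, with $\kappa_{TC}$ positive and of cross ratio at most $\Theta$. Take a fixed point at which both subsystems are subcritical and $\gamma<\gamma_3$. Then $\mathbb I+K$ is invertible and*

$$F_i\ge L(\gamma,\Theta)$$

*for every nonzero stimulus $\delta B\ge0$ and every Target area $i$. In particular, all Target areas follow the sign rule if $\gamma(\Theta-1)<1$.*

With a single Control area or a single Target area the cross ratio is $1$. Letting $\Theta\downarrow1$ in Theorem 1 and (7) then gives $F_i=1/(1+\gamma)$ at every gain, as in [1].

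**Theorem 2 (the bound is attained).** *Fix $n,m\ge2$, $\Theta>1$, $\gamma>0$, and either E-I or I-E connectivity. Consider the calibrated networks without internal connections that have cross ratio exactly $\Theta$ and a stable resting state with subcritical subsystems and loop gain $\gamma$. Stimulate Control area 1 alone.*

1. *If $\gamma<\gamma_3$, one such network has $F_2=\dots=F_m=L(\gamma,\Theta)$.*
2. *If $\gamma\ge\gamma_3$, there are such networks with $F_2=\dots=F_m$ below any prescribed negative number.*

*In all these examples the stimulated Control area increases its activity.*

## 3 Interpretation and discussion

### 3.1 Effect of the loop gain

Theorems 1 and 2, with (6), describe the worst case for E-I and I-E when $n,m\ge2$ and the sensitivities exist.

| Loop gain | Target areas guaranteed to follow the sign rule | Infimum of $F_i$ |
|---|---|---|
| $\gamma<\gamma_1$ | all $m$ | positive, first branch of $L$ |
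| $\gamma_1\le\gamma\le\gamma_2$ | one | nonpositive, first branch of $L$ |
| $\gamma_2<\gamma<\gamma_3$ | one | second branch of $L$ |
| $\gamma\ge\gamma_3$ | one | $-\infty$ |

In the extremal E-I network, Control 1 suppresses Target 1. This withdraws excitation from Control 2, which in turn releases the other Target areas. The release exceeds the direct suppression once $\gamma>\gamma_1$. Beyond $\gamma_2$, the worst network has a second return connection, through which a released Target area excites Control 1.

### 3.2 Effect of uneven tracts at the reference coupling

The networks of Theorem 2 have specially tuned weights, and we do not claim that they are physiological. The first threshold is also sharp at the coupling strength of [1].

Call a calibrated network *normalized* if it has no internal connections and every area receives total weight $\kappa_0=GJ_{nmda}=0.1035$ nA from the other subsystem. Calibration then returns the values $J_{gaba}\approx1.758$ nA and $0.929$ nA reported in [1].

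**Theorem 3.** *Every normalized E-I or I-E network has a stable resting state, and all have the same loop gain $\gamma_0\in(0.55,0.57)$ there. Put $\Theta_0=1+1/\gamma_0\in(2.75,2.82)$.*

1. *If the cross ratio is below $\Theta_0$, all Target areas follow the sign rule at rest.*
2. *For every $\Theta>\Theta_0$, some normalized network with $\kappa_{CT}=\kappa_{TC}^{\mathsf T}$ and cross ratio at most $\Theta$ has a Target area with $F_i<0$ at rest when one Control area is stimulated.*

For instance, the rule holds if all Control-to-Target weights are within a factor $1.65$ of one another. In the examples for part 2, the tracts are nearly equal except for one weak tract. For large subsystems, the rule fails when that tract falls below about 36% of the others. Section 7 gives an example with six areas.

### 3.3 Consequences for step activation

Ramp the stimulus along a nonnegative direction, and follow a differentiable branch of fixed points. The cross ratio does not change. If the subsystems stay subcritical and $\gamma$ stays below $\gamma_1$, Theorem 1 applies at each point. Every Target activity is then strictly decreasing along the branch for E-I, and strictly increasing for I-E.

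Conversely, the reversed responses of Theorems 2 and 3 occur at stable fixed points. By the implicit function theorem and continuity of eigenvalues, they persist at stable fixed points for all sufficiently small finite steps.

## 4 Conclusion and perspectives

For subcritical subsystems with a positive Control-to-Target projection, we have shown the following.

- With negative feedback, the sign rule is guaranteed exactly when $\gamma(\Theta-1)<1$, and $L(\gamma,\Theta)$ is the exact worst-case feedback factor for $\gamma<\gamma_3$.
- The two connectivities that give inhibitory control in [1] behave differently for subsystems. With $\gamma<1$, I-I suppresses every Target area. E-I may suppress only one, at any positive gain, if the projection is uneven enough.
- With I-E, a stimulated Control area can rise while all Target areas but one fall, although no long-range connection reaches an inhibitory pool of a Target area.

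We have not determined the sharp upper bound on $F_i$ for $\gamma>\gamma_1$, nor treated inhibitory connections inside a subsystem.

## 5 Appendix 1: Formal developments

### 5.1 Proof of Theorem 1

We first bound every solution $v$ of $(\mathbb I+K)v=Pu$ with $u\ge0$, $u\neq0$, without assuming invertibility. Rescale as in Section 2.3, so that $F+KF=\mathbf 1$. Put

$$t_0=\frac{\Theta\gamma}{1+\gamma}-1,\qquad \Delta=(\gamma+1)^2-\Theta(\gamma-1)^2 .$$

Expanding both sides shows that, for every real $t$,

$$4\gamma t(t-t_0)-(\Theta-1)\big((\gamma-1)t-1\big)^2=\big(\Delta t-(\Theta-1)(1+\gamma)\big)\Big(t+\frac1{1+\gamma}\Big).\tag{8}$$

For $1<\gamma<\gamma_3$ we have $\Delta>0$, and we put $t_1=(\Theta-1)(1+\gamma)/\Delta$. Thus $-L=t_0$ for $\gamma\le\gamma_2$, and $-L=t_1$ for $\gamma>\gamma_2$. In the second case $t_0>0$, and (8) at $t=t_0$ gives $t_0\le t_1$. So $t_0\le-L$ in both cases.

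#### 5.1.1 Splitting positive from negative responses

Write $F=F^+-F^-$ with the usual positive and negative parts. Put $y=KF^+$ and $z=KF^-$, so that

$$F=\mathbf 1-y+z .$$

If $y=0$, then $F\ge\mathbf 1$ and the bound holds. Otherwise $y$ is entrywise positive. Define

$$a=\min_iy_i,\qquad b=a\max_i\frac{z_i}{y_i},\qquad t=\Theta a-b-1 .$$

Lemma 1, applied to the pairs $(y,\mathbf 1)$ and $(z,y)$, gives

$$a\le y_i\le\Theta a,\qquad \frac{b}{\Theta a}\,y_i\le z_i\le\frac ba\,y_i .\tag{9}$$

With $r_i=y_i/(\Theta a)\in(0,1]$, it follows that

$$-F_i=y_i-z_i-1\le r_i(t+1)-1\le r_it .\tag{10}$$

If $t\le0$, then $F\ge0$, and (7) gives $F_i\ge-t_0\ge L$. If $t>0$, then $F_i\ge-t$, so it suffices to show that $t\le-L$. We may therefore assume

$$t>\max(0,t_0).\tag{11}$$

#### 5.1.2 Two alternatives

Fix $\lambda\in[0,\gamma]$. Since $\langle y+\lambda z\rangle=\gamma\langle F^++\lambda F^-\rangle$, some index $i$ satisfies

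$$y_i+\lambda z_i\le\gamma\,(F_i^++\lambda F_i^-).$$

Suppose that $F_i\ge0$. The inequality then reads $(1+\gamma)y_i-(\gamma-\lambda)z_i\le\gamma$. By (9),

$$(1+\gamma)a-(\gamma-\lambda)b\le\gamma\,\frac a{y_i}\le\gamma .$$

Multiply by $\Theta$, and substitute $\Theta a=1+t+b$ and $\Theta\gamma=(1+\gamma)(1+t_0)$. This gives

$$(1+\gamma)(t-t_0-t_0b)+\Theta\lambda b\le0 .\tag{I}$$

Suppose instead that $F_i<0$. Then (9) and (10) give $r_i(\Theta a+\lambda b)\le\gamma\lambda r_it$, that is,

$$1+t+b\le\lambda(\gamma t-b).\tag{II}$$

So the two closed sets of values of $\lambda$ defined by (I) and (II) cover $[0,\gamma]$. Condition (II) fails at $\lambda=0$. At $\lambda=\gamma$, condition (I) reads $t-t_0+b\le0$, which fails by (11). Both sets are therefore nonempty. Since the interval is connected, some $\lambda$ satisfies both conditions.

#### 5.1.3 Eliminating the intermediate variables

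For this $\lambda$, (II) implies $\gamma t-b>0$. Multiplying (I) by $\gamma t-b$ and using (II), we get

$$(1+\gamma)(t-t_0-t_0b)(\gamma t-b)+\Theta b(1+t+b)\le0 .$$

After expansion and division by $1+\gamma$, this is

$$\gamma t(t-t_0)\le(\Theta-1)\,b\,\big((\gamma-1)t-1-b\big).\tag{12}$$

The left side is positive by (11). Hence $(\gamma-1)t>1$, and in particular $\gamma>1$.

The right side of (12) is at most $(\Theta-1)((\gamma-1)t-1)^2/4$. By (8), this gives $t\le t_1$. It follows that $(\gamma-1)t_1>1$, which rearranges to $\gamma>\gamma_2$. So $t\le t_1=-L$, as required.

#### 5.1.4 Invertibility

Let $w\ge0$ be a right eigenvector of $K$ for $\gamma$. Then $w=P(Qw/\gamma)$ is an admissible right-hand side. Suppose that $(\mathbb I+K)v_0=0$ with $v_0$ real and nonzero. Then $w/(1+\gamma)+\tau v_0$ solves $(\mathbb I+K)v=w$ for every real $\tau$. This contradicts the bound $v\ge Lw$ just proved. ∎

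### 5.2 Calibrated networks

#### 5.2.1 The resting state

The rate 3 Hz fixes $sn_i=sn_0$ and $xn_i=xn_0$. Hence $\nu_i=\nu$ and $\epsilon_i=\epsilon$ are the same in all areas. Let $\Gamma(z)$ be the unique solution in $(0,1)$ of

$$\beta^I\,\Gamma=\alpha^IT_{gaba}(1-\Gamma)\,hg(z-J_-\Gamma).$$

It is smooth and increasing, and its derivative is the pool sensitivity $\varphi$ of Section 2.1.

Put $z_0=B_I+J_{nmda}sn_0$ and $I_*=B_E+W_+J_{nmda}sn_0-xn_0$. Consider an area that receives total weights $\sigma^E$ and $\sigma^I$ on its two pools. It is calibrated by

$$J_{gaba}=\frac{I_*+sn_0\,\sigma^E}{\Gamma(z_0+sn_0\,\sigma^I)} .$$

Its coefficients in (3) are therefore

$$c(\sigma^E,\sigma^I)=(I_*+sn_0\sigma^E)\,\frac{\Gamma'}{\Gamma}(z_0+sn_0\sigma^I),\qquad \ell(\sigma^E,\sigma^I)=\epsilon+J_{nmda}\,c(\sigma^E,\sigma^I).\tag{13}$$

Appendix 2 verifies that, in nA and seconds,

$$I_*>0,\qquad-0.0083<\epsilon<0,\qquad\nu<42,\qquad0<\ell(0,0)<1 .\tag{14}$$

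In particular, every anatomy can be calibrated. The inequality $\epsilon<0$ means that the excitatory pool would be unstable without local inhibition, as in [14].

#### 5.2.2 Stability

Consider a calibrated network without internal connections, with $0<\ell_i\le1$ for all $i$. Put

$$\chi_i(\lambda)=\Big(\epsilon+\frac\lambda\nu\Big)\Big(1+\frac\lambda{\omega_i}\Big)+J_{nmda}c_i=\frac{\lambda^2+(\omega_i+\nu\epsilon)\lambda+\nu\omega_i\ell_i}{\nu\omega_i}.$$

We have $\omega_i\ge180$ and $-0.35<\nu\epsilon<0$. The discriminant of the numerator is thus at least $\omega_i(\omega_i-0.7-168)>0$. So its roots are real and negative, say $-p_i$ and $-p_i'$ with $p_i\le p_i'$. Their sum and product give

$$89<p_i'<\omega_i,\qquad p_i<85\,\ell_i .\tag{15}$$

Define

$$\Lambda_i(\lambda)=\frac{1+\lambda/\omega_i}{(1+\lambda/p_i)(1+\lambda/p_i')}\qquad\text{or}\qquad\Lambda_i(\lambda)=\frac1{(1+\lambda/p_i)(1+\lambda/p_i')},$$

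according as the subsystem of area $i$ receives on excitatory or on inhibitory pools. By (15), $|\Lambda_i|\le1$ when $\operatorname{Re}\lambda\ge0$. Let $\Lambda_C$ and $\Lambda_T$ be the corresponding diagonal matrices.

**Lemma 2.** *If the Jacobian at rest of such a network has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$, then $s$ is an eigenvalue of $\Lambda_TP\Lambda_CQ$. In particular, the resting state is stable if $\gamma<1$.*

*Proof.* Take an eigenvector of (2). Its part $\delta sn$ is nonzero, since otherwise $(\lambda+\omega_i)\delta sg_i=0$ for all $i$. Eliminating $\delta sg_i$ gives

$$\chi_i(\lambda)\,\delta sn_i=(1+\lambda/\omega_i)\,\delta x_{E_i}-c_i\,\delta x_{I_i}.$$

Since $\chi_i(\lambda)=\ell_i(1+\lambda/p_i)(1+\lambda/p_i')$, this says that $\delta sn_T=s_T\Lambda_TP\,\delta sn_C$ and $\delta sn_C=s_C\Lambda_CQ\,\delta sn_T$. The first claim follows. The second follows from $|\Lambda_TP\Lambda_CQ|\le K$. ∎

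#### 5.2.3 Realizing a prescribed loop

**Lemma 3.** *Let $P_0$ be a positive $m\times n$ matrix and $Q_0$ a nonzero nonnegative $n\times m$ matrix. Suppose that all eigenvalues of $P_0Q_0$ have real part greater than $-1$. For each of E-I and I-E, there is a calibrated network without internal connections whose resting state is stable, has all $\ell_i>0$, and satisfies*

$$P=D_TP_0D_C^{-1},\qquad Q=D_CQ_0D_T^{-1}$$

*for some positive diagonal matrices $D_C$ and $D_T$.*

*Proof.* Call the subsystem that receives on inhibitory pools the I-side, and the other the E-side. Put $(M,N)=(P_0,Q_0)$ for E-I, and $(M,N)=(Q_0,P_0)$ for I-E. The rows of $M$ are then indexed by the I-side.

*Weights on the I-side.* Since $\Gamma$ is positive, increasing and bounded, $\liminf_{z\to\infty}\Gamma'/\Gamma=0$. By (13) and (14), the function $\sigma\mapsto\ell(0,\sigma)$ is positive at $0$ and negative somewhere. Let $\sigma_c$ be its first zero, and let $\sigma\uparrow\sigma_c$. Then $\ell(0,\sigma)\to0$ through positive values and $c(0,\sigma)\to-\epsilon/J_{nmda}>0$. Hence

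$$A=\frac{\sigma\,c(0,\sigma)}{\ell(0,\sigma)}\longrightarrow\infty .$$

Let $\bar M_i$ be the sum of row $i$ of $M$, or $1$ if that row is zero. Give I-side area $i$ the incoming weights $\sigma M_{ij}/\bar M_i$. The open loop matrix into the I-side is then $DM$, where $D=\mathrm{diag}(A/\bar M_i)$.

*Weights on the E-side.* The row sums of $ND^{-1}$ tend to zero. The map $\sigma'\mapsto\sigma'/\ell(\sigma',0)$ vanishes at $0$ and has a positive derivative there. We can therefore choose $\sigma_j^E\to0$ such that $\sigma_j^E/\ell(\sigma_j^E,0)$ is the sum of row $j$ of $ND^{-1}$.

Give E-side area $j$ the incoming weights $\ell(\sigma^E_j,0)\,(ND^{-1})_{ji}$. They sum to $\sigma^E_j$, so the open loop matrix into the E-side is $ND^{-1}$. For $\sigma$ near $\sigma_c$, all $\ell_i$ lie in $(0,1]$.

*Stability.* Suppose that, along a sequence $\sigma\uparrow\sigma_c$, the Jacobian has eigenvalues $\lambda$ with $\operatorname{Re}\lambda\ge0$. All I-side areas with a nonzero row of $M$ share the same roots $-p$ and $-p'$. By Lemma 2, the number

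$$\mu=-(1+\lambda/p)(1+\lambda/p')$$

is an eigenvalue of $M\Lambda N$, where $\Lambda$ is the diagonal matrix of the E-side. Hence $|\mu|\le\gamma=\rho(P_0Q_0)$. By (15),

$$|\lambda|\le\gamma p\le85\,\gamma\,\ell(0,\sigma)\longrightarrow0 .$$

Thus $\lambda/p'\to0$. Also $\Lambda\to\mathbb I$, because the coefficients of the E-side converge to those of an isolated area, for which $\ell(0,0)>0$.

A subsequence of the numbers $\mu$ therefore converges to an eigenvalue of $MN$. This limit equals $-\lim(1+\lambda/p)$, so its real part is at most $-1$. But $MN$ and $P_0Q_0$ have the same nonzero eigenvalues, a contradiction. ∎

### 5.3 Proof of Theorem 2

First take $n=m=2$, and for $q_1\ge0$, $q_2>0$ put

$$P_0=\begin{pmatrix}1&1\\1&\Theta\end{pmatrix},\qquad Q_0=\begin{pmatrix}0&q_1\\q_2&0\end{pmatrix},\qquad P_0Q_0=\begin{pmatrix}q_2&q_1\\\Theta q_2&q_1\end{pmatrix}.$$

The product has positive trace and nonpositive determinant. Its spectral radius is $\gamma$ exactly when

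$$\gamma^2-(q_1+q_2)\gamma-(\Theta-1)q_1q_2=0 ,\tag{16}$$

and its other eigenvalue is then $\mu=q_1+q_2-\gamma$. Stimulating Control area 1 gives $v^O=\mathbf 1$, up to a positive factor. Solving (5) gives

$$F_2=\frac{1-(\Theta-1)q_2}{(1+\gamma)(1+\mu)} .\tag{17}$$

**Case $\gamma\le\gamma_2$.** Take $q_1=0$ and $q_2=\gamma$. Then $\mu=0$ and $F_2=L(\gamma,\Theta)$.

**Case $\gamma_2<\gamma<\gamma_3$.** Take

$$q_1=\frac{\gamma(\gamma-\gamma_2)}{1+\gamma},\qquad q_2=\frac{2\gamma}{(\Theta-1)(\gamma-1)} .$$

These satisfy (16), and

$$1+\mu=\frac{\Delta}{(\Theta-1)(\gamma^2-1)}>0,\qquad 1-(\Theta-1)q_2=-\frac{\gamma+1}{\gamma-1}.$$

By (17), $F_2=L(\gamma,\Theta)$.

**Case $\gamma\ge\gamma_3$.** Let $q_2$ decrease from $\gamma$ to $\gamma/(1+\sqrt\Theta)$, with $q_1=\gamma(\gamma-q_2)/(\gamma+(\Theta-1)q_2)$ given by (16). Then $\mu$ moves continuously from $0$ to $-\gamma/\gamma_3\le-1$. Throughout, the numerator of (17) is at most $1-(\sqrt\Theta-1)\gamma\le-\sqrt\Theta$. Stopping just before $\mu$ first reaches $-1$ makes $F_2$ as negative as we wish, with $\mu>-1$.

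For general $n$ and $m$, let all entries of $P_0$ equal $1$, except that $(P_0)_{i2}=\Theta$ for $i\ge2$. Pad $Q_0$ with zeros. This adds only zero eigenvalues. Rows $2,\dots,m$ of $P_0Q_0$ are equal, so $F_2=\dots=F_m$, with the value (17).

In each case Lemma 3 applies. Its diagonal rescalings preserve the loop gain, the cross ratio, and the feedback factors for a stimulus on one Control area. By (4), the response of Control area 1 is a positive multiple of $1-q_1F_2$. This is positive, because either $q_1=0$ or $F_2<0$. ∎

### 5.4 Proof of Theorem 3

In a normalized network, $\kappa_{TC}/\kappa_0$ and $\kappa_{CT}/\kappa_0$ have row sums one. By (13), $K$ is a row-stochastic matrix multiplied by

$$\gamma_0=\frac{\kappa_0}{\ell(\kappa_0,0)}\cdot\frac{\kappa_0\,c(0,\kappa_0)}{\ell(0,\kappa_0)} .$$

Appendix 2 shows that both values of $\ell$ lie in $(0,1)$ and that $0.55<\gamma_0<0.57$. Lemma 2 gives stability, and Theorem 1 gives part 1.

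For part 2, take $n=m\ge3$ and $0<w<1$, and put $\tau=(1-w)/(n-1)$. Let $\xi$ be the unit vector in the direction of $e_1-\mathbf 1/n$. Set

$$\kappa_{TC}=\kappa_{CT}=\kappa_0H,\qquad H=\tfrac1n\mathbf 1\mathbf 1^{\mathsf T}-\tau\,\xi\xi^{\mathsf T}.$$

The matrix $H$ is symmetric with row sums one. For $j,k\ge2$, its entries are

$$nH_{11}=w,\qquad nH_{1j}=1+\tau,\qquad nH_{jk}=1-\frac\tau{n-1}.$$

They are positive, and the cross ratio tends to $1/w$ as $n\to\infty$.

Here $K=\gamma_0H^2$. Stimulating Control area 1 gives $v^O=He_1$, up to a positive factor. The spectral decomposition of $H$ then gives

$$F_1=\frac1w\left(\frac1{1+\gamma_0}-\frac{1-w}{1+\gamma_0\tau^2}\right)\ \xrightarrow[n\to\infty]{}\ 1-\frac1{w\,\Theta_0}.\tag{18}$$

Choose $w$ with $\Theta_0<1/w<\Theta$, and then take $n$ large. ∎

## 6 Appendix 2: Reference parameters and derived constants

We use the values listed in [1], after [2], with currents in nA and time in seconds.

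| | Excitatory pool | Inhibitory pool |
|---|---|---|
| $\beta$ | 6.6 | 180 |
| $\alpha T$ | 0.576 | 1.59 |
| $a,\ b,\ d$ | 310, 125, 0.16 | 615, 177, 0.087 |
| Basal input $B$ | 0.382 | 0.2674 |

The other values are $W_+=1.4$, $J_{nmda}=0.15$, $J_-=1$ and $G=0.69$.

At the argument $-u$, we have $\psi=u/(e^u-1)$ and $\psi'=\psi\,(1-(1-\psi)/u)$.

**Excitatory pool.** The rate 3 Hz means $\psi=0.48$. Evaluating $\psi$ at the two endpoints shows that $1.323<u<1.325$. With $sn_0=72/347$ and $xn_0=(125-u/0.16)/310$, we get

$$0.04902<I_*<0.04907,\qquad41.2<\nu<41.3,\qquad-0.0083<\epsilon<-0.0079 .$$

**Inhibitory pool.** The graph of $\Gamma$ is parametrized by

$$\Gamma=\frac{1.59\,\psi}{15.66+1.59\,\psi},\qquad z=\Gamma+\frac{177-u/0.087}{615},$$

and $\Gamma'=X/(1+X)$ with $X=5.4325\,(1-\Gamma)^2\psi'$. Since $z$ decreases with $u$, evaluating it at the endpoints in the first row below brackets $u$. The other rows follow by interval arithmetic and (13).

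| $(\sigma^E,\sigma^I)$ | $(0,0)$ | $(\kappa_0,0)$ | $(0,\kappa_0)$ |
|---|---|---|---|
| $u$ | (1.572, 1.574) | (1.572, 1.574) | (1.100, 1.102) |
| $\Gamma$ | (0.04009, 0.04015) | (0.04009, 0.04015) | (0.05272, 0.05279) |
| $\Gamma'$ | (0.5629, 0.5637) | (0.5629, 0.5637) | (0.6115, 0.6125) |
| $J_{gaba}$ | (1.2209, 1.2240) | (1.7558, 1.7597) | (0.9285, 0.9308) |
| $c$ | (0.6872, 0.6900) | (0.9883, 0.9920) | (0.5677, 0.5702) |
| $\ell$ | (0.0947, 0.0957) | (0.1399, 0.1410) | (0.0768, 0.0777) |

These bounds give (14) and $0.55<\gamma_0<0.57$. More precisely, $\gamma_0\approx0.562$ and $\Theta_0\approx2.78$.

## 7 Numerical illustrations

**The bound for $\Theta=4$.** The thresholds are $\gamma_1=1/3$, $\gamma_2=5/3$ and $\gamma_3=3$.

| $\gamma$ | 1/4 | 1/3 | 1 | 5/3 | 2 | 5/2 |
|---|---|---|---|---|---|---|
| Two-area factor $1/(1+\gamma)$ | 0.80 | 0.75 | 0.50 | 0.38 | 0.33 | 0.29 |
| Worst case $L(\gamma,4)$ | 0.20 | 0 | −1 | −1.5 | −1.8 | −3.23 |

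**A normalized network with six areas.** Take $n=m=3$ and $w=1/4$ in Section 5.4, so that

$$\kappa_{TC}=\kappa_{CT}=\frac{\kappa_0}{48}\begin{pmatrix}4&22&22\\22&13&13\\22&13&13\end{pmatrix}.$$

By (18), $F_1<0$ whenever $\gamma_0>16/39$, which holds here. The table gives the rounded sensitivities at rest, in nA$^{-1}$, to a stimulus on Control area 1, computed from (4). The two entries in bold have the sign opposite to the two-area rule.

| Connectivity | Control 1 | Controls 2, 3 | Target 1 | Targets 2, 3 |
|---|---|---|---|---|
| E-E | +10 | +2.6 | +2.4 | +4.5 |
| I-E | +11 | −1.2 | **−0.17** | +3.1 |
| I-I | +20 | +5.6 | −5.2 | −9.2 |
| E-I | +5.9 | −0.68 | **+0.10** | −1.8 |
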